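# FINITE-MEMORY ϵ-OPTIMAL POLICIES FOR SEMI-MARKOV CONTROL MODELS WITH RECURSIVE DISCOUNT RATES

Claude

*Autonomous unpublished manuscript*

We consider semi-Markov control models on Borel spaces whose discount rate follows a controlled recursion. We ask how much is lost by a randomized controller that has $K$ memory states and sees the rate only at the start. Besides compactness and continuity conditions, we assume nonnegative costs dominated by a Lyapunov weight and a nonexpansive recursion with an invariant interval. The one-step costs, the rate increments and the dependence of the data on the rate must be at most proportional to the discounting per step. Let $\gamma\ge0$ be a small lower bound for this discounting. The value $\gamma=0$ is allowed, so the sojourn times need no regularity condition. For data that are Lipschitz in the rate, the worst-case loss has exact order $\min\{K^{-1/2},\gamma^{-1/2}K^{-1}\}$. For data with a Lipschitz derivative, its order is $\gamma^{-1}K^{-2}$ when $\gamma K\ge1$, and lies between $K^{-1}$ and $K^{-1}\log^2K$ otherwise. The results apply to mean-reverting rates and to a queue with unbounded costs and transition rates.

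Keywords: optimal stochastic control, semi-Markov processes, recursive discount rates, finite-memory policies

Classification: 93E20, 90C40, 49L20

## 1. INTRODUCTION

The existence of total-cost optimal policies on Borel spaces is well understood under weak or setwise continuity of the transition law, see [17], [9], [8]. A recent general theory for discount factors that depend on the state and the control is given in [14]. García and González-Hernández [10] introduced semi-Markov control models (SMCMs) in which the discount rate is generated from the sojourn times $\delta_n$ by

$$r_{n+1}=E[R_n(r_n,\delta_{n+1})\mid x_n,r_n,a_n].\tag{1}$$

Under a regularity condition that keeps the sojourn times from being too short, they obtain a deterministic optimal policy (Theorem 4.5) and approximate it by $\epsilon$-optimal policies (Proposition 4.7). Each decision rule of these policies is a function of the exact current rate, and no bound on the number of rules is given.

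The usual way to make such a policy finite is quantization. For compact Lipschitz models, Saldi, Yüksel and Linder [16] obtain a loss of order $1/K$ with $K$ points in dimension one, and show that this order is optimal; see also [7]. Their constant diverges as the one-step discount factor tends to one, that is, as the sojourn times become short. Memory bounds for other problems appear in [5] and [12].

The main contribution of this paper is a quantitative form of the approximation result of [10], with lower bounds. We use controllers that observe the state, keep one of $K$ memory states, and never observe the rate after the start. Under Assumptions 2.2 and 2.3, the number of memory states needed for $\epsilon$-optimality is as follows, up to constant factors (Corollary 5.3).

| Dependence on the rate | Sufficient in every model | Necessary in some model |
|---|---|---|
| Lipschitz | $\min\{\epsilon^{-2},\ \gamma^{-1/2}\epsilon^{-1}\}$ | $\min\{\epsilon^{-2},\ \gamma^{-1/2}\epsilon^{-1}\}$ |
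| Lipschitz derivative | $\min\{\epsilon^{-1}\log^2(1/\epsilon),\ (\gamma\epsilon)^{-1/2}\}$ | $\min\{\epsilon^{-1},\ (\gamma\epsilon)^{-1/2}\}$ |

Here $1-\gamma$ bounds the weighted one-step discount factor. The constants do not depend on $\gamma$ or on the state and control spaces. For the last column, $\gamma$ must be small enough and the constant $L$ of Assumption 2.3 large enough. The two columns agree except when the data are smooth and $\gamma<\epsilon$, where a factor of at most $\log^2(1/\epsilon)$ remains open.

We drop the regularity condition of [10], and also its strong continuity condition on the rate. In return, we assume growth and Lipschitz conditions, admissible controls that do not depend on the rate, and random memory updates.

Several ingredients are borrowed. The existence theorem is a routine combination of the arguments in [17], [9], [8]. Mean-preserving rounding is the basis of Markov chain approximation [11]. Quadratic penalization and semiconcavity are standard in error estimates for Bellman equations [4], and partitions driven by a maximal function come from adaptive approximation [6]. The lower bound starts from the martingale argument of Aldous and Shepp [1]; a related bound for finite-memory estimation is in [13]. The elements that we believe to be new are the reflection argument of Subsection 4.2, which handles the kinks of the value function uniformly in $\gamma$, and the lower bound jointly in $K$ and $\gamma$.

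The paper is organized as follows. Section 2 describes the model, the policies and the assumptions. Section 3 treats optimal policies and the dependence of the value on the rate. Section 4 constructs the controllers, and Section 5 proves the lower bounds. Section 6 contains two examples.

## 2. CONTROL MODEL

Measurable means Borel measurable. For a map $g$ from an interval into a Banach space, $[g]_1$ is its Lipschitz constant, and $[g]_2:=\max\{[g]_1,[g']_1\}$. The latter is infinite if $g$ is not differentiable.

The SMCM is

$$\mathcal M=\big(X,\ J,\ A,\ \{A(x)\mid x\in X\},\ Q,\ F,\ R,\ c\big),$$

where:

- $X$ and $A$ are Borel spaces of states and controls. The interval $J=[d_1,d_2]$, with $0<d_1<d_2$, is the space of rates.

- $A(x)$ is the set of controls admissible at $x$. The set $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is measurable and contains the graph of a measurable map $f_0:X\to A$.

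- The stochastic kernel $Q(dy\mid x,r,a)$ is the law of the next state. The stochastic kernel $F(dt\mid x,a,y)$ on $(0,\infty)$ is the law of the sojourn time.

- The measurable function $R(x,r,a,y)\in J$ gives the next rate.

- The measurable function $c(x,r,a)\ge0$ is the cost of one step.

In [10] the cost is formed from an immediate cost $D$ and a holding cost $d$, by

$$c(x,r,a)=D(x,a)+d(x,a)\,E\Big[\int_0^{\delta}e^{-rt}dt\ \Big|\ x,r,a\Big].\tag{2}$$

The *discounted kernel* is

$$q(B\mid x,r,a):=\int_B\int_0^\infty e^{-rt}F(dt\mid x,a,y)\,Q(dy\mid x,r,a).$$

### 2.1. Interpretation

At the pair $(x_n,r_n)$ a control $a_n\in A(x_n)$ is chosen and $c(x_n,r_n,a_n)$ is paid. The next state $x_{n+1}$ and the sojourn time $\delta_{n+1}$ are drawn from $Q$ and $F$. The rate then becomes $r_{n+1}=R(x_n,r_n,a_n,x_{n+1})$.

The recursion (1) is obtained by including the step number in the state. A rule that is stationary in our notation is then non-stationary in the sense of [10]. The pathwise recursion $r_{n+1}=R_n(r_n,\delta_{n+1})$, which also occurs in [10], is obtained by including the last sojourn time as well.

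### 2.2. Histories and policies

A policy is a sequence of stochastic kernels that choose $a_n\in A(x_n)$ given the history $(x_0,r_0,a_0,\delta_1,\dots,x_n,r_n)$. The set of policies is $\Pi$, and $E^\pi_{(x,r)}$ is the expectation provided by the Ionescu Tulcea Theorem. A *selector* is a measurable map $f$ with $f(x,r)\in A(x)$. It defines a deterministic policy.

**Definition 2.1.** A *$K$-state controller* has a memory $m_n\in\{1,\dots,K\}$ and consists of three stochastic kernels that do not depend on $n$:

(a) the law of $m_0$ given $(x_0,r_0)$;

(b) the law of $a_n\in A(x_n)$ given $(x_n,m_n)$;

(c) the law of $m_{n+1}$ given $(x_n,m_n,a_n,x_{n+1})$.

Integrating out the memory turns a controller into a policy with the same law of histories, so we use the same notation for both.

### 2.3. Conditions on the model

**Assumption 2.2.** For each $x\in X$:

1. The function $c(x,\cdot,\cdot)$ is inf-compact on $J\times A(x)$, that is, its sublevel sets are compact.

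2. The functions $q(B\mid x,\cdot,\cdot)$ and $R(x,\cdot,\cdot,y)$ are continuous on $J\times A(x)$, for each measurable $B\subset X$ and each $y\in X$.

In [10] the joint law of the next state and rate is assumed to be strongly continuous. When the rate is given by (1), this forces the right side of (1) to be locally constant, as one sees by integrating the indicator of a single rate. Assumption 2.2 avoids this restriction.

Fix an interval $I=[r_-,r_+]$ with $d_1<r_-<r_+<d_2$, numbers $L\ge1$ and $\gamma\in[0,1)$, and an order of smoothness $k\in\{1,2\}$.

**Assumption 2.3.** There are measurable functions $w:X\to[1,\infty)$, $\mu:\mathbb K\to(0,1]$ and $\ell:\mathbb K\times X\to[0,\infty)$ such that the following hold for all $(x,a)\in\mathbb K$, $r\in J$ and $y\in X$. We write $\mu=\mu(x,a)$ and $\ell=\ell(x,a,y)$.

1. We have $\mu\ge\gamma$, $\ c(x,r,a)\le L\mu w(x)$, and
$$\int w(y)\,q(dy\mid x,r,a)\le(1-\mu)w(x),\qquad \int \ell\,w(y)\,q(dy\mid x,r,a)\le L\mu w(x).$$

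2. Both $[c(x,\cdot,a)]_k$ and $[q(\cdot\mid x,\cdot,a)]_k$ are at most $L\mu w(x)$. Signed measures carry the norm $\|\nu\|_w:=\int w\,d|\nu|$.

3. The map $R(x,\cdot,a,y)$ is nonexpansive and sends $I$ into $I$. Moreover,
$$|R(x,r,a,y)-r|\le\ell,\qquad [R(x,\cdot,a,y)-\mathrm{id}]_k\le\ell .$$

For short sojourn times, $\mu$ is typically comparable to the mean sojourn time. The condition $\gamma>0$ plays the role of the regularity condition of [10], see Section 6. When $\gamma=0$ we put $1/\gamma=\infty$.

## 3. THE INFINITE HORIZON SEMI-MARKOV CONTROL PROBLEM

Let $S_n:=\sum_{i<n}r_i\delta_{i+1}$, and define

$$V(\pi,x,r):=E^\pi_{(x,r)}\sum_{n=0}^\infty e^{-S_n}c(x_n,r_n,a_n),\qquad V^*(x,r):=\inf_{\pi\in\Pi}V(\pi,x,r).$$

Under Assumption 2.3, we call $\pi$ *$\epsilon$-optimal* if $V(\pi,x,r)\le V^*(x,r)+\epsilon w(x)$ for all $x\in X$ and $r\in I$. For measurable $v\ge0$ put

$$T_av(x,r):=c(x,r,a)+\int v\big(y,R(x,r,a,y)\big)\,q(dy\mid x,r,a),\qquad Tv:=\inf_{a\in A(x)}T_av .$$

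We use two known facts.

- If finite measures $\nu_j$ converge setwise to $\nu$ and $g_j\ge0$ are measurable, then $\int\liminf g_j\,d\nu\le\liminf\int g_j\,d\nu_j$ [15, Section 11.4].

- If $g(x,r,a)\in[0,\infty]$ is measurable and inf-compact in $a\in A(x)$, then its minimum over $a$ is measurable and is attained by a selector ([2, Corollary 1], [8]).

**Theorem 3.1.** Under Assumption 2.2, $T^n0\uparrow V^*$ and $V^*=TV^*$. There is a selector $f$ with $V^*(x,r)=T_{f(x,r)}V^*(x,r)$ on $X\times J$, and it is optimal for every initial pair.

*Proof.* Let $v:X\times J\to[0,\infty]$ be measurable and lower semicontinuous in $r$. By the first fact, the integral in $T_av(x,r)$ is lower semicontinuous in $(r,a)$. Hence $T_av(x,r)$ is inf-compact in $(r,a)$. By the second fact, $Tv$ is measurable and is attained by a selector. It is lower semicontinuous in $r$, because its sublevel sets are projections of compact sets.

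The functions $v_n:=T^n0$ therefore increase to a function $v$ of the same kind, and $v\le Tv$. If $v(x,r)<\infty$, the sets $\{a\mid T_av_n(x,r)\le v(x,r)\}$ are nonempty, compact and decreasing. At a common point, monotone convergence gives $T_av(x,r)\le v(x,r)$. Thus $v=Tv$.

Successive conditioning gives $v_n\le V(\pi,\cdot,\cdot)$ for every $\pi$, so $v\le V^*$. Let $f$ attain $Tv$. Iterating $v=T_fv$ and using $v\ge0$ gives $V(f,\cdot,\cdot)\le v$. □

### 3.1. Dependence of the value on the rate

Assumptions 2.2 and 2.3 are in force until the end of Section 4. Only $c$, $q$ and $R$ enter the arguments, so we change the rate variable affinely to make $I=[0,1]$. This multiplies $L$ and $\ell$ by a constant that depends on $I$. Fix $\lambda\in(0,1]$ with $[-2\lambda,1+2\lambda]\subset J$.

The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $L$, $I$ and $J$. When $(x,a)$ is fixed, we write $c_r$, $q_r$ and $R_r$ for $c(x,r,a)$, $q(\cdot\mid x,r,a)$ and $R(x,r,a,y)$. With $L_1:=L+L^2$, Assumption 2.3 gives

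$$|c_r-c_{r'}|+\Big|\int g\,d(q_r-q_{r'})\Big|\le L_1\mu w(x)|r-r'|\qquad\text{whenever }|g|\le Lw.\tag{3}$$

Let $\mathcal V$ be the set of measurable $v$ with $0\le v(y,r)\le Lw(y)$ and $[v(y,\cdot)]_1\le L_1w(y)$ for all $y$ and $r$.

**Lemma 3.2.** Let $k=2$, $v\in\mathcal V$, $\theta\in[0,1]$ and $|z|\le1$. Suppose that $r$, $s$, $s+\theta(s-r)$ and $\tilde r:=s+\theta(s-r)+z$ lie in $J$. Put $\omega:=(s-r)^2+|z|$. Then

$$|R_{\tilde r}-R_s-\theta(R_s-R_r)-z|\le\ell\,\omega,\tag{4}$$

and

$$(1+\theta)T_av(x,s)-T_av(x,\tilde r)=\theta c_r+\int\big[(1+\theta)v(y,R_s)-v(y,R_{\tilde r})\big]q_r(dy)+O\big(\mu w(x)\omega\big).\tag{5}$$

*Proof.* Taylor's formula at $s$ gives $\|(1+\theta)g(s)-\theta g(r)-g(\tilde r)\|\le[g]_2\,\omega$. Applied to $R-\mathrm{id}$, this is (4). Applied to $c$, it accounts for the costs in (5). The rest of the error in (5) equals

$$\int v(y,R_s)\,\big[(1+\theta)q_s-\theta q_r-q_{\tilde r}\big](dy)+\int\big[v(y,R_s)-v(y,R_{\tilde r})\big](q_{\tilde r}-q_r)(dy).$$

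In absolute value, the first integral is at most $L^2\mu w(x)\omega$. The second is at most $L_1L\mu w(x)|\tilde r-s||\tilde r-r|$, and $|\tilde r-s||\tilde r-r|\le4\omega$. □

**Lemma 3.3.** We have $V^*\in\mathcal V$. If $k=2$, there is a constant $L_2\le C$ such that $r\mapsto V^*(x,r)-L_2w(x)r^2/2$ is concave for every $x$.

*Proof.* By Theorem 3.1 it suffices to show that $T$ preserves these properties. If $v\in\mathcal V$, then $T_av\le L\mu w+(1-\mu)Lw=Lw$. By (3) and nonexpansiveness,

$$[T_av(x,\cdot)]_1\le L_1\mu w(x)+(1-\mu)L_1w(x)=L_1w(x).$$

Both bounds pass to the infimum over $a$.

Now let $k=2$, and suppose that $v$ also has the concavity property. Take $\theta=1$ and $z=0$ in Lemma 3.2. By (4), $R_s$ is within $\ell\omega/2$ of the midpoint of $R_r$ and $R_{\tilde r}$. Also $|R_{\tilde r}-R_r|\le2|s-r|$. Hence

$$v(y,R_r)+v(y,R_{\tilde r})-2v(y,R_s)\le(L_2+L_1\ell)\,w(y)(s-r)^2 .$$

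By (5),

$$T_av(x,r)+T_av(x,2s-r)-2T_av(x,s)\le\big((1-\mu)L_2+C\mu\big)w(x)(s-r)^2,$$

where $C$ does not depend on $L_2$. Choose $L_2=C$. Then $T_av(x,r)-L_2w(x)r^2/2$ is continuous and midpoint concave, hence concave. So is its infimum over $a$. □

## 4. APPROXIMATION BY ϵ-OPTIMAL POLICIES WITH FINITE MEMORY

A *grid* assigns measurably to each $y\in X$ a finite set $G(y)\subset[0,1]$ that contains $0$ and $1$. The closed intervals between consecutive points are its *cells*. For $u$ in a cell $\Delta$ of length $h$, let $\widehat u$ be a random endpoint of $\Delta$ with mean $u$. The symbol $\mathsf E$ denotes expectation over this rounding. The variance is the product of the distances from $u$ to the two endpoints, so

$$\operatorname{Var}\widehat u\le h\operatorname{dist}(u,\partial\Delta)\le h^2.\tag{6}$$

A grid and a selector $g$ define a *rounding controller*. It stores a point $s\in G(x)$ and uses the control $a=g(x,s)$. After seeing the next state $y$, it replaces $s$ by $\widehat{R_s}$, rounded on $G(y)$. It starts from $\widehat{r_0}$, rounded on $G(x_0)$. Only the index of $s$ in $G(x)$ has to be stored, so this is a $K$-state controller if $\#G(y)\le K$ for all $y$.

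**Lemma 4.1.** Let $\pi$ be a rounding controller, and let $\Phi\ge0$ be measurable. Suppose that

$$c_r+\int\mathsf E\,\Phi\big(y,R_r,\widehat{R_s}\big)\,q_r(dy)\le\Phi(x,r,s)\tag{7}$$

for all $x\in X$, $r\in I$ and $s\in G(x)$, with $a=g(x,s)$. Then $V(\pi,x,r)\le\mathsf E\,\Phi(x,r,\widehat r)$ for $r\in I$.

*Proof.* Let $s_n$ be the point stored at step $n$. By (7), the expectation of

$$\sum_{i<n}e^{-S_i}c(x_i,r_i,a_i)+e^{-S_n}\Phi(x_n,r_n,s_n)$$

does not increase with $n$. Drop the last term and let $n\to\infty$. □

### 4.1. Lipschitz data

**Theorem 4.2.** Under Assumptions 2.2 and 2.3 with $k=1$, for every $K\ge2$ there is a $K$-state controller $\pi$ such that

$$V(\pi,x,r)-V^*(x,r)\le C\,w(x)\min\Big\{\frac1{\sqrt K},\ \frac1{\sqrt\gamma\,K}\Big\},\qquad x\in X,\ r\in I.$$

*Proof.* Use the uniform grid with mesh $h=1/(K-1)$, and put $\sigma^2:=\min\{Lh,h^2/\gamma\}$. If $s$ is a grid point, (6) gives $\operatorname{Var}\widehat{R_s}\le\min\{h\ell,h^2\}$. Therefore

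$$\int w(y)\operatorname{Var}\widehat{R_s}\ q_r(dy)\le\mu\sigma^2w(x).$$

Let $P(r,s):=\frac{L_1}2\big(2\sigma+(r-s)^2/\sigma\big)$. Since $R$ is nonexpansive and the rounding preserves the mean, for all $r,r'\in I$ we have

$$\begin{aligned}\int w(y)\,\mathsf EP\big(R_{r'},\widehat{R_s}\big)\,q_r(dy)&\le w(x)\Big[(1-\mu)P(r',s)+\tfrac{L_1}2\mu\sigma\Big]\\&\le w(x)\big[P(r',s)-L_1\mu|r'-s|\big].\end{aligned}\tag{8}$$

Define

$$U(x,s):=\min_{r'\in I}\big[V^*(x,r')+w(x)P(r',s)\big].$$

Let $r'=r'(x,s)$ be the smallest minimizer, which is measurable. Take $g(x,s):=f(x,r')$, with $f$ from Theorem 3.1, and $\Phi(x,r,s):=U(x,s)+w(x)P(r,s)$.

To check (7), bound $U(y,\widehat{R_s})$ by $V^*(y,R_{r'})+w(y)P(R_{r'},\widehat{R_s})$. By (3) and the choice of the control,

$$c_r+\int V^*(y,R_{r'})\,q_r(dy)\le V^*(x,r')+L_1\mu w(x)|r-r'|.$$

Add (8) for $r'$ and (8) for $r$. Since $|r-r'|\le|r'-s|+|r-s|$, we obtain (7). Lemma 4.1 and $h\le\sigma$ now give

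$$V(\pi,x,r)\le V^*(x,r)+2w(x)\,\mathsf EP(r,\widehat r)\le V^*(x,r)+3L_1\sigma w(x).\qquad\square$$

### 4.2. Smooth data

Even for smooth data, $V^*(x,\cdot)$ may have kinks where the optimal control changes. Near a kink, an error in the stored rate can cause a loss of first order. We therefore refine the grid where $V^*$ is strongly curved.

The controller uses the optimal selector $f$ at the stored rate $s$. Its cost at the true rate $r$ is estimated by extrapolation from $s$ and from a reflected rate $s+\theta(s-r)$. The reflected term has a negative sign, so it needs only the inequality $V^*\le T_aV^*$, which holds for every control.

Let $k=2$ and $0<\eta\le\min\{1/2,\sqrt\lambda\}$. Let $\theta$ and $z$ be independent and uniform on $[0,\lambda]$ and $[-\eta^2,\eta^2]$, and let $\langle\cdot\rangle$ denote the average over them. For $r,s\in I$ define

$$\Psi(x,r,s):=\frac2\lambda\Big\langle(1+\theta)V^*(x,s)-V^*\big(x,s+\theta(s-r)+z\big)\Big\rangle+C_1w(x)\big((s-r)^2+\eta^2\big).$$

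**Lemma 4.3.** The constant $C_1\le C$ can be chosen so that $\Psi\ge0$, $\ \Psi(x,r,r)\le V^*(x,r)+C\eta^2w(x)$, and

$$c_r+\int\Psi(y,R_r,R_s)\,q_r(dy)\le\Psi(x,r,s)\qquad\text{for }a=f(x,s).\tag{9}$$

*Proof.* Let $W$ be the first term of $\Psi$, and put $\bar\omega:=(s-r)^2+\eta^2$. Note that $\frac2\lambda\langle\theta\rangle=1$.

The point $s$ is a convex combination of $r$ and $s+\theta(s-r)$. Thus Lemma 3.3 gives

$$(1+\theta)V^*(x,s)-V^*\big(x,s+\theta(s-r)\big)\ge\theta V^*(x,r)-L_2w(x)(s-r)^2 .$$

Together with the Lipschitz bound, this yields $W\ge-Cw\bar\omega$. The Lipschitz bound also gives $W(x,r,r)\le V^*(x,r)+C\eta^2w(x)$.

For $a=f(x,s)$ we have $V^*(x,s)=T_aV^*(x,s)$ and $V^*(x,\tilde r)\le T_aV^*(x,\tilde r)$. Apply (5), and use (4) to replace $R_{\tilde r}$ by $R_s+\theta(R_s-R_r)+z$. The replacement changes the integral by at most $L_1L\mu w(x)\bar\omega$. Averaging gives

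$$c_r+\int W(y,R_r,R_s)\,q_r(dy)\le W(x,r,s)+C\mu w(x)\bar\omega.$$

The second term of $\Psi$ contributes at most $(1-\mu)C_1w(x)\bar\omega$ to the left side of (9). All the claims follow once $C_1$ exceeds the constants above. □

Put $\overline V(y,t):=\langle V^*(y,t+z)\rangle$ for $t\in[-\lambda,1+\lambda]$. Its derivative is

$$\overline V'(y,t)=\frac{V^*(y,t+\eta^2)-V^*(y,t-\eta^2)}{2\eta^2},$$

which is Lipschitz in $t$. Define $\varphi_y:=1+L_2-\overline V''(y,\cdot)/w(y)$ almost everywhere on $[-\lambda,1+\lambda]$, and $\varphi_y:=0$ elsewhere. By Lemma 3.3,

$$1\le\varphi_y\le C\eta^{-2}\ \text{ on }[-\lambda,1+\lambda],\qquad\int\varphi_y\le C.\tag{10}$$

For an interval $\Delta\subset[0,1]$, let

$$\varphi_y^*(\Delta):=\sup\Big\{\frac1{|\Delta'|}\int_{\Delta'}\varphi_y\ \Big|\ \Delta'\text{ a bounded interval containing }\Delta\Big\}\ \ge1 .$$

The supremum can be restricted to intervals with rational endpoints, so it is measurable in $y$. For $u$ in a cell $\Delta$ of $G(y)$, put $\chi(y,u):=\varphi^*_y(\Delta)\operatorname{Var}\widehat u$.

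**Lemma 4.4.** There is $C_2\le C$ such that, for every grid and all $r,u\in I$,

$$\mathsf E\,\Psi(y,r,\widehat u)\le\Psi(y,r,u)+C_2w(y)\chi(y,u).$$

*Proof.* Let $h=|\Delta|$ and $\xi=\widehat u-u$. Rounding raises the mean of $(u-r)^2$ by $\operatorname{Var}\widehat u$. By Lemma 3.3, it raises the mean of $V^*(y,u)$ by at most $L_2w(y)\operatorname{Var}\widehat u/2$. Since $\varphi_y^*\ge1$, only the reflected term remains.

Put $t_\theta:=u+\theta(u-r)$. Rounding moves this point to $t_\theta+(1+\theta)\xi$. If a random variable has mean $t$ and takes the values $t-\alpha$ and $t+\beta$, then for $g$ with a Lipschitz derivative its expected value of $g$ is

$$g(t)+\int_{t-\alpha}^{t+\beta}\Gamma\,g'' .$$

Here $\Gamma$ is the tent function on $[t-\alpha,t+\beta]$ with height $\alpha\beta/(\alpha+\beta)$ at $t$. In our case $\alpha,\beta\le2h$, and the height is $(1+\theta)\operatorname{Var}\widehat u/h$. Therefore

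$$\overline V(y,t_\theta)-\mathsf E\,\overline V\big(y,t_\theta+(1+\theta)\xi\big)\le\frac{2w(y)\operatorname{Var}\widehat u}h\int_{t_\theta-2h}^{t_\theta+2h}\varphi_y .\tag{11}$$

The point $t_\theta$ is uniform on an interval of length $l=\lambda|u-r|$ that has $u$ as an endpoint. Enlarge this interval by $2h$ on each side to get $\Delta'\supset\Delta$. Any given point is within $2h$ of $t_\theta$ with probability at most $\min\{1,4h/l\}$. Hence

$$\Big\langle\int_{t_\theta-2h}^{t_\theta+2h}\varphi_y\Big\rangle\le\min\Big\{1,\frac{4h}l\Big\}(l+4h)\,\varphi^*_y(\Delta)\le8h\,\varphi_y^*(\Delta).$$

So the average of (11) is at most $16w(y)\chi(y,u)$. □

The grid changes with the state, and the state may change arbitrarily often. The next lemma bounds the accumulated rounding loss in spite of this.

**Lemma 4.5.** In each of the following two cases there are a grid and a continuous function $H:I\to[0,\infty)$ that satisfy

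$$\int w(y)\big[\chi(y,R_s)+\mathsf EH\big(\widehat{R_s}\big)\big]q_r(dy)\le w(x)H(s)\tag{12}$$

for all $(x,a)\in\mathbb K$ and $r,s\in I$, together with the stated bounds.

(a) For $\gamma>0$: $\ \#G(y)\le C/\eta$ and $\chi,H\le\eta^2/\gamma$.

(b) For $\gamma\ge0$: $\ \#G(y)\le C\eta^{-1}\log(1/\eta)$ and $\chi,H\le C\eta\log(1/\eta)$.

*Proof.* We first note a covering estimate. Among the dyadic intervals of a given length, those with $\varphi_y^*(\Delta)>\alpha$ have total length at most $C/\alpha$. Indeed, each lies in an interval on which $\varphi_y$ has average greater than $\alpha$. A finite family of intervals has a subfamily with the same union in which no point is covered more than twice. The estimate then follows from (10).

Both grids are built from $[0,1]$ by repeated bisection. The decisions to bisect are measurable in $y$, and $\#G(y)$ equals two plus the number of bisected intervals.

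(a) Bisect $\Delta$ whenever $|\Delta|^2\varphi_y^*(\Delta)>\eta^2$. At most $\min\{1/h,\,Ch/\eta^2\}$ intervals of length $h$ are bisected. Summing over dyadic $h$, separately for $h\ge\eta$ and $h<\eta$, gives at most $C/\eta$.

By (6), $\chi\le\eta^2$. The constant $H:=\eta^2/\gamma$ satisfies (12), because $(1-\gamma)(\eta^2+H)\le H$.

(b) Bisect $\Delta$ whenever $|\Delta|\varphi^*_y(\Delta)>\eta$. At most $C/\eta$ intervals of each length are bisected. By (10), all cells have length at least $2^{-N}$, for an integer $N\le C\log(1/\eta)$ that does not depend on $y$. This bounds $\#G(y)$. By (6), $\chi(y,u)\le\eta\operatorname{dist}(u,\partial\Delta)$.

Define

$$Z(u):=\sum_{i=0}^N\operatorname{dist}(u,2^{-i}\mathbb Z)\le1,\qquad H(u):=\eta\big(Z(u)+(N+1)L\big).$$

Let $u$ lie in a cell $\Delta$ of length $2^{-j}$. The terms of $Z$ with $i<j$ are affine on $\Delta$, so rounding preserves their means. The terms with $i\ge j$ vanish at the endpoints of $\Delta$. Thus $\mathsf EZ(\widehat u)\le Z(u)-\operatorname{dist}(u,\partial\Delta)$, and

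$$\chi(y,u)+\mathsf EH(\widehat u)\le H(u).$$

Finally, $H(R_s)\le H(s)+\eta(N+1)\ell$. The left side of (12) is therefore at most

$$w(x)\big[(1-\mu)H(s)+\mu\eta(N+1)L\big]\le w(x)H(s).\qquad\square$$

**Theorem 4.6.** Under Assumptions 2.2 and 2.3 with $k=2$, for every $K\ge2$ there is a $K$-state controller $\pi$ such that

$$V(\pi,x,r)-V^*(x,r)\le C\,w(x)\min\Big\{\frac{\log^2K}K,\ \frac1{\gamma K^2}\Big\},\qquad x\in X,\ r\in I.$$

*Proof.* Take either grid of Lemma 4.5 and the selector $g=f$. By Lemmas 4.3, 4.4 and 4.5, the function

$$\Phi(x,r,s):=\Psi(x,r,s)+C_2w(x)H(s)$$

is nonnegative and satisfies (7). Apply Lemma 4.1, and then Lemma 4.4 to the initial rounding. This gives

$$V(\pi,x,r)\le V^*(x,r)+Cw(x)\big(\eta^2+\sup\chi+\sup H\big).$$

Choose $\eta=C'/K$ in case (a), and $\eta=C'(\log K)/K$ in case (b), with the constant $C'$ large enough that $\#G(y)\le K$. These choices yield the two bounds, and they are admissible once $K$ exceeds a constant.

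For smaller $K$, use the one-state controller $f_0$. Its cost is at most $Lw(x)$ by Assumption 2.3.1, so the bound holds after enlarging $C$. □

## 5. LOWER BOUNDS FOR THE MEMORY

We return to the original rate variable. In this section $C$ depends only on $I$ and $J$.

Let $0<p\le1/6$, and let $(\mathcal F_n)$ be a filtration. Let $\zeta_{n+1}$ be uniform on $[1,2]$, $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. Put

$$u_0:=1,\qquad u_{n+1}:=u_n(1-p)(1-p\zeta_{n+1}),\qquad N:=\lfloor1/p\rfloor.\tag{13}$$

**Lemma 5.1.** Let $pK\ge1$, and let $(v_n)$ be adapted, with values in a fixed set $G$ of at most $K$ real numbers. Put $\xi_n:=(v_{n+1}-u_{n+1})-(v_n-u_n)$. If $\sum_{n<N}\xi_n^2\le\Lambda$ with probability at least $1/2$, then $\Lambda\ge1/(CpK^2)$.

*Proof.* For $n\le N$ we have $u_n\ge(1-3p)^{1/p}\ge u_*:=1/64$. Given $\mathcal F_n$, the decrement $u_n-u_{n+1}$ is therefore uniform on a subinterval of $[u_*p,3p]$ of length at least $u_*p/2$. Since $p\ge1/(pK^2)$, we may assume that $\Lambda\le u_*^2p/128$. Put $B:=256/u_*$.

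Call step $n<N$ *short* if $|\xi_n|<u_*p/2$, and *long* otherwise. In a short step, $v_n-v_{n+1}\in[u_*p/2,4p]$. Call the step *crowded* if $[v_n-4p,v_n]$ contains more than $BpK$ points of $G$.

Let $\mathcal D$ be the set of $t$ for which $[t-4p,t+4p]$ contains more than $BpK$ points of $G$. Integrating this count over $t$ shows that the Lebesgue measure $|\mathcal D|$ is at most $8/B$. Put $\psi(t):=|\mathcal D\cap[t,\infty)|$. The steps affect $\psi(v_n)$ as follows.

- A short step does not decrease it.
- A short crowded step increases it by at least $u_*p/2$, since then $[v_n-4p,v_n]\subset\mathcal D$.
- A long step decreases it by at most $|\xi_n|\le2\xi_n^2/(u_*p)$.

On the event $\sum\xi_n^2\le\Lambda$, the number of steps that are long or crowded is thus at most

$$\frac{4\Lambda}{(u_*p)^2}+\frac2{u_*p}\Big(\frac8B+\frac{2\Lambda}{u_*p}\Big)\le\frac1{8p}\le\frac N4 .$$

Let $h:=u_*/(64BK)$. Suppose that step $n$ is short, is not crowded, and has $|\xi_n|<h$. Then $u_n-u_{n+1}$ is within $h$ of one of the at most $BpK$ numbers $v_n-t$ with $t\in G\cap[v_n-4p,v_n]$. Given $\mathcal F_n$, this has probability at most

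$$\frac{2h\,BpK}{u_*p/2}=\frac1{16}.$$

By Markov's inequality, with probability at least $3/4$ there are at most $N/4$ such steps.

The two events intersect. On their intersection, at least $N/2$ steps have $|\xi_n|\ge h$. Hence $\Lambda\ge Nh^2/2\ge h^2/(4p)$. □

We also need two weak-type inequalities for a martingale $(Y_n)$, due to Doob and to Burkholder [3, Theorem 3.1]. For $t>0$,

$$t\,P\Big(\sup_n|Y_n|>t\Big)\le\sup_nE|Y_n|,\qquad t\,P\Big(\sum_n(Y_{n+1}-Y_n)^2>t^2\Big)\le3\sup_nE|Y_n|.\tag{14}$$

**Theorem 5.2.** Let $\gamma_0:=(1-e^{-d_1})/6$. There is a constant $L_0$, depending only on $I$ and $J$, with the following property. For $k\in\{1,2\}$, $\gamma\in[0,\gamma_0]$ and $K\ge1$, there is an SMCM that satisfies Assumptions 2.2 and 2.3 with $w\equiv1$ and $L=L_0$, and that has a state $x$ at which every $K$-state controller $\pi$ obeys

$$V(\pi,x,r_+)-V^*(x,r_+)\ge\frac1C\min\Big\{\frac1K,\ \frac1{\gamma K^2}\Big\}^{k/2}.$$

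In this model $Q$ does not depend on the rate, and the recursion is affine and mean-reverting. For $k=2$ the cost has the form (2).

*Proof.* We may assume that $K\ge1/\gamma_0$, since a controller may leave memory states unused and $C$ may be enlarged. Put

$$p:=\frac{\max\{\gamma,1/K\}}{1-e^{-d_1}} .$$

Then $p\le1/6$ and $pK\ge1$.

*The model.* Let $X=\{0\}\cup[1,2]\cup\{3,4\}$. From $0$ the system moves to $3$ with probability $p$, and otherwise to a uniform point of $[1,2]$. From $[1,2]$ it returns to $0$. From $3$ and $4$ it moves to $4$.

The sojourn time $\delta$ is $-\log(1-p)$ at $0$, is $-\log(1-px)$ at $x\in[1,2]$, and is $1$ at $3$ and $4$. The next rate is $r_-+(r-r_-)e^{-\delta}$.

Only state $3$ has a cost or a choice of control. Let $\tau(r):=\int_0^1e^{-rt}dt$ and $A(3):=\tau(I)$. For $k=1$ take $c(3,r,a)=|a-\tau(r)|$. For $k=2$ take $D=a^2$ and $d=2(1-a)$ in (2), so that

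$$c(3,r,a)=(a-\tau(r))^2+2\tau(r)-\tau(r)^2 .$$

In both cases the control $a$ costs $|a-\tau(r)|^k$ more than the best one.

Assumption 2.2 is clear. All sojourn times lie in $[p,1]$, so $\mu:=1-e^{-d_1\delta}\ge(1-e^{-d_1})\delta\ge\gamma$. Assumption 2.3 then holds with $\ell=C\delta$ and a constant $L_0$.

*Reduction to tracking.* Start at $(0,r_+)$. Consider the process in which the exit to $3$ is suppressed, and let $m_n$ now denote the memory at the $n$th return to $0$. Then $(m_n)$ is a homogeneous Markov chain. The rate at that return is $r_-+(r_+-r_-)u_n$, with $u_n$ as in (13). Let $\mathcal F_n$ be generated by $m_0,\zeta_1,m_1,\dots,\zeta_n,m_n$.

In the actual process, the exit occurs after exactly $n$ returns with probability $p(1-p)^n$. Conditionally on this, the pair $(m_n,u_n)$ has the law just described. The discount factor on reaching $3$ is at least $(1-3p)^{d_2(n+1)}$.

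Write the control chosen at $3$ as $a=\tau\big(r_-+(r_+-r_-)(1-p)\alpha\big)$. Since $\tau'$ is bounded away from zero on $I$, the excess cost is at least $|\alpha-u_n|^k/C$. The conditional mean of $\alpha$ depends only on $m_n$; call it $\alpha(m_n)$.

Put $\varrho:=(1-p)(1-3p)^{d_2}$. Then $p\le1-\varrho\le Cp$, and $\varrho^n\ge1/C$ for $n\le N$. Since $\sum p\varrho^n\le1$, Jensen's inequality gives

$$V(\pi,0,r_+)-V^*(0,r_+)\ge\frac{\mathcal E^k}C,\qquad\text{where}\quad\mathcal E:=E\sum_{n=0}^\infty p\varrho^n|\alpha(m_n)-u_n| .\tag{15}$$

*The martingale.* Let $g:=p/(1-\varrho Eu_1)$, which lies in $[1/C,1]$. Put

$$v(m):=\frac1gE\Big[\sum_{n\ge0}p\varrho^n\alpha(m_n)\ \Big|\ m_0=m\Big],\qquad e_n:=v(m_n)-u_n.$$

The conditional expectations of $\sum_jp\varrho^j(\alpha(m_j)-u_j)$ given $\mathcal F_n$ form the martingale

$$Y_n=\sum_{j<n}p\varrho^j\big(\alpha(m_j)-u_j\big)+g\varrho^ne_n,$$

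and $E|Y_n|\le\mathcal E$. By Markov's inequality and (14), with probability at least $1/2$ the three quantities

$$\sum_jp\varrho^j|\alpha(m_j)-u_j|,\qquad\sup_n|Y_n|,\qquad\Big(\sum_n(Y_{n+1}-Y_n)^2\Big)^{1/2}$$

are all at most $10\mathcal E$. On this event, $|e_n|\le C\mathcal E$ for $n\le N$. Moreover,

$$g\varrho^{n+1}(e_{n+1}-e_n)=(Y_{n+1}-Y_n)-p\varrho^n\big(\alpha(m_n)-u_n\big)+g\varrho^n(1-\varrho)e_n .$$

Each of the three terms on the right, as a vector indexed by $n<N$, has Euclidean norm at most $C\mathcal E$. Hence $\sum_{n<N}(e_{n+1}-e_n)^2\le C\mathcal E^2$ on this event.

Lemma 5.1, applied to $v_n=v(m_n)$, gives $\mathcal E^2\ge1/(CpK^2)$. The theorem follows from (15) and the choice of $p$. □

Let $K_k(\epsilon,\gamma)$ be the least $K$ such that every SMCM satisfying Assumptions 2.2 and 2.3, with the given $I,J,L,\gamma,k$, has an $\epsilon$-optimal $K$-state controller.

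**Corollary 5.3.** Let $L\ge L_0$, $0\le\gamma\le\gamma_0$ and $0<\epsilon\le1/2$. With $C$ depending only on $L$, $I$ and $J$,

$$\frac1C\min\Big\{\frac1{\epsilon^2},\frac1{\sqrt\gamma\,\epsilon}\Big\}\le K_1(\epsilon,\gamma)\le C\min\Big\{\frac1{\epsilon^2},\frac1{\sqrt\gamma\,\epsilon}\Big\},$$

$$\frac1C\min\Big\{\frac1\epsilon,\frac1{\sqrt{\gamma\epsilon}}\Big\}\le K_2(\epsilon,\gamma)\le C\min\Big\{\frac{\log^2(1/\epsilon)}\epsilon,\frac1{\sqrt{\gamma\epsilon}}\Big\}.$$

In particular, $K_2(\epsilon,\gamma)$ has exact order $(\gamma\epsilon)^{-1/2}$ when $\epsilon\le\gamma$.

*Proof.* Solve the bounds of Theorems 4.2, 4.6 and 5.2 for $K$. □

## 6. EXAMPLES OF SMCMS WITH MEAN-REVERTING DISCOUNT RATES

In [10, Section 5], the mean of a Vasicek process leads to the recursion

$$R(x,r,a)=\bar r+(r-\bar r)\,E[e^{-\kappa\delta}\mid x,a].\tag{16}$$

We take $Q$ independent of the rate, $\bar r\in I$ and $0<\kappa\le\kappa_{\max}$. Both parameters may depend on the step number. In this section $C$ may depend on the fixed parameters and bounds in each example.

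### 6.1. Arbitrary sojourn times

Suppose that Assumption 2.2 holds. Let $w\equiv1$ and $\mu:=E[1-e^{-d_1\delta}\mid x,a]$. Let the cost be (2), with $0\le d\le C$ and $0\le D\le C\mu$. On $(0,\infty)$, each of the functions

$$\delta^je^{-d_1\delta}\ \ (j=1,2),\qquad\int_0^\delta t^je^{-d_1t}dt\ \ (j=0,1,2),\qquad1-e^{-\kappa\delta}$$

is at most $C(1-e^{-d_1\delta})$. Differentiating under the integral sign shows that Assumption 2.3 holds with $k=2$ and $\ell=C\mu$.

By Theorem 4.6, $O(\epsilon^{-1}\log^2(1/\epsilon))$ memory states suffice. No moment or regularity condition on the sojourn times is needed.

The regularity condition of [10] asks for $t_0,p_0>0$ such that $P(\delta>t_0\mid x,a)\ge p_0$ on $\mathbb K$. Under it, $\mu\ge\gamma:=p_0(1-e^{-d_1t_0})$. Every bounded $D\ge0$ is then allowed, and $O(\epsilon^{-1/2})$ memory states suffice, with a constant that depends on $\gamma$.

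### 6.2. A queue with unbounded costs

Let $X=\{0,1,2,\dots\}$. Customers arrive at a controlled rate $a\in[a_1,a_2]$, with $a_1>0$, and each customer leaves at rate one. The sojourn time is exponential with parameter $\nu:=a+x$. Take $D=0$ and a holding cost with $0\le d(x,a)\le C(1+x)$ that is continuous in $a$. Then

$$q(\{x+1\}\mid x,r,a)=\frac a{\nu+r},\qquad q(\{x-1\}\mid x,r,a)=\frac x{\nu+r},\qquad c(x,r,a)=\frac{d(x,a)}{\nu+r},$$

and (16) becomes $R=\bar r+(r-\bar r)\nu/(\nu+\kappa)$. Assumption 2.2 holds. Put

$$w(x):=x+\max\{1,2a_2/d_1\},\qquad\mu:=\frac{d_1}{2(\nu+d_1)}.$$

Then

$$\int w(y)\,q(dy\mid x,r,a)=\frac{\nu w(x)+a-x}{\nu+r}\le(1-\mu)w(x).$$

The cost, and the first two derivatives in $r$ of $c$ and $q$, are $O(\mu w(x))$. Also $\kappa/(\nu+\kappa)\le C\mu$. So Assumption 2.3 holds with $k=2$, $\gamma=0$ and $\ell=C\mu$.

The sojourn times tend to zero as $x\to\infty$, so the regularity condition of [10] fails. Theorem 3.1 still gives a deterministic optimal policy. Theorem 4.6 gives a controller with $O(\epsilon^{-1}\log^2(1/\epsilon))$ memory states whose cost is within $\epsilon w(x)$ of the optimum, for every queue length $x$ and every initial rate in $I$.
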